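\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Zcal}{\mathcal{Z}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Rank}{Rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\eig}{eig}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Second-Order Optimality and Rank Identification via Iteratively Reweighted Nuclear Norm Minimization with Randomized Extrapolation}
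\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies which points are found by iteratively reweighted nuclear norm minimization when a smooth loss is regularized by the Schatten-$p$ quasi-norm. Wang, Wang and Yang proved that their extrapolated method settles on a rank after finitely many iterations and that its cluster points are critical. We show that these points can be strict saddles for an open set of initializations. In an $n\times n$ matrix completion problem, the identified rank is $n$ although no local minimizer has rank above one. We then randomize the extrapolated point, with an arbitrarily small probability and by an arbitrarily small multiple of the recent step lengths. Under the original assumptions and at the original cost per iteration, we prove that, from any initial point, almost surely \emph{every} cluster point is second-order critical. The singular values may be repeated, the saddles need not be isolated, and the iterates need not converge. Finite rank identification and the convergence rates under the Kurdyka-{\L}ojasiewicz property are preserved. The iteration map is not differentiable at repeated singular values, so the proof uses a blow-up analysis in place of the stable manifold theorem.
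\end{abstract}

\section{Introduction}
The subject of this paper is the nonconvex low-rank problem
\begin{equation}\label{P}\tag{$\mathcal{P}$}
\min_{X\in\R^{m\times n}}F(X):=f(X)+\lambda\|X\|_p^p,\qquad \|X\|_p^p=\sum_{i=1}^m\sigma_i(X)^p,
\end{equation}
where $m\le n$, $\lambda>0$, $p\in(0,1)$, and the loss $f$ is of class $C^2$. Matrix completion and matrix sensing are the standard instances.

Iteratively reweighted nuclear norm (IRWN) methods solve \eqref{P} by linearizing $(\sigma_i+\epsilon_i)^p$ at the current singular values, where the $\epsilon_i>0$ are smoothing parameters. One iteration then costs one gradient and one singular value decomposition (SVD). Wang, Wang and Yang \cite{WWY} combined this step with extrapolation and an adaptive rule for $\bm\epsilon$, and called the resulting algorithm EIRNRI. For Lipschitz $\nabla f$ and level-bounded $F$, they proved that the rank of the iterates is eventually constant and that every cluster point is a critical point of that rank \cite[Theorems 3.4 and 3.7]{WWY}. Under a Kurdyka-{\L}ojasiewicz (KL) assumption they also obtained convergence of the whole sequence, with rates \cite[Theorem 4.5]{WWY}.

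Criticality says little about the identified rank, because a critical point of high rank can be a saddle from which the objective decreases quadratically. One might expect a random initial point to exclude such limits, as it does for gradient descent. For EIRNRI this fails for two separate reasons. First, thresholding can collapse an open set of iterates onto one matrix, after which the rank grows again along a special trajectory. Second, the weights are attached to the \emph{sorted} singular values. Near a repeated singular value the singular vectors can rotate from one iteration to the next, and this rotation can make a saddle attract an open set. Section~\ref{sec:ex} proves both statements.

We show that a small change in the extrapolation removes both obstructions. With a fixed positive probability, the momentum term is replaced by a random matrix whose size is proportional to the recent step lengths. The resulting method, which we call R-EIRNRI, evaluates no function values and performs no curvature test. Its merit function decreases for every outcome of the random draws, and almost surely none of its cluster points is a strict saddle.

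\subsection{Related Work}
\textbf{IRWN-type algorithms.} Reweighting of singular values was developed in \cite{LTYL,LZ}, analyzed under the KL property in \cite{SJC}, and combined with extrapolation in \cite{PN}. The closest work to ours is \cite{WWY}, from which we take the subproblem, the treatment of $\bm\epsilon$ and the argument for rank identification. More recently, Shen et al.\ \cite{Shen} gave an SVD-free proximal gradient method for \eqref{P} with a least squares loss, and Chen, Sun and Zhang \cite{CSZ} analyzed an inexact alternating method for a factorized model. The convergence theorems in these works concern first-order critical points.

\textbf{Avoidance of saddle points.} The stable manifold theorem shows that smooth first-order methods do not converge to a strict saddle from almost any initial point \cite{Lee}. This was extended to damped proximal methods for weakly convex functions in \cite{DD}. Bai, Hu, Wang and Yang \cite{BHWY} extended it to damped reweighted $\ell_1$ and $\ell_2$ methods for vectors, which is the closest second-order result for reweighted methods that we know. These proofs need an iteration map that is smooth near the saddle. Section~\ref{sec:ex} shows that their conclusion is false for EIRNRI.

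A second line of work uses persistent noise with vanishing step sizes \cite{Pem,BHS,DDJ}. It excludes convergence to a saddle, but the noise prevents linear convergence. A third line adds dedicated escape phases \cite{Jin,CB} or computes directions of negative curvature \cite{MS}. Escape phases come with iteration bounds for approximate second-order points of smooth problems, which we do not obtain. Our theorem concerns the reweighted iteration itself, with a constant step size and with noise that vanishes together with the steps. To our knowledge, it is the first second-order guarantee for an IRWN method.

The property that we establish is the following.

\begin{definition}[Second-order critical point]\label{def:so}
A matrix $\bar X$ is a second-order critical point of \eqref{P} if
\[
\liminf_{X\to\bar X}\frac{F(X)-F(\bar X)}{\|X-\bar X\|_F^2}\ge0 .
\]
A critical point, that is, a point with $0\in\partial F(\bar X)$, is a strict saddle if this inequality fails.
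\end{definition}

The lower limit is taken over matrices of all ranks. Every local minimizer is second-order critical.

\subsection{Contribution}
\begin{itemize}
\item Under the hypotheses of \cite[Theorem 3.7]{WWY}, we strengthen the conclusion from criticality to second-order criticality of every cluster point, almost surely (Theorem~\ref{thm:main}). No KL property and no condition on the multiplicity of the singular values is used.
\item The identified rank $r$ then obeys bounds that do not depend on the trajectory. The nonzero singular values of a cluster point are at least $(\lambda p(1-p)/L_f)^{1/(2-p)}$, and $r(r+1)/2$ is at most the number of measurements (Corollary~\ref{cor:rank}).
\item The linear and sublinear rates of \cite{WWY} hold for every realization. They require the KL property only of $F$ and only at one cluster point (Theorem~\ref{thm:KL}). Under the {\L}ojasiewicz inequality with exponent $1/2$, the limit is almost surely a local minimizer (Corollary~\ref{cor:min}).
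\item Two counterexamples with convex losses show that random initialization of the original method does not give these second-order conclusions (Propositions~\ref{prop:ex1} and~\ref{prop:ex2}).
\end{itemize}

\subsection{Notation and Preliminaries}
We write $\|\cdot\|$ for the Frobenius norm, the Euclidean norm, and the induced norm of a linear map between matrix spaces. The pseudoinverse of a linear map $B$ is $B^\dagger$, the limiting subdifferential is $\partial$, and $[r]=\{1,\dots,r\}$. The singular values $\bm\sigma(X)$ and the eigenvalues $\eig S$ of a symmetric matrix are listed in nonincreasing order. Both maps are $1$-Lipschitz \cite{Bhatia}.

Let $\Mcal_r$ be the manifold of matrices of rank $r$. If $X\in\Mcal_r$ has the thin SVD $U\diag(\sigma_i)V^\top$, the orthogonal projection onto the tangent space $\Tcal_X$ is
\[
P_XE=E-(I-UU^\top)E(I-VV^\top).
\]
Set $\sigma_{m+1}=0$. On the open set $\{\sigma_r>\sigma_{r+1}\}$, the rank-$r$ truncated SVD $\Pi_r$ and the function $\sum_{i\le r}\sigma_i^p$ are analytic, by the holomorphic functional calculus applied to $X^\top X$. The derivative of $\Pi_r$ at $X\in\Mcal_r$ is $P_X$. Hence
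\[
g:=F\circ\Pi_r
\]
is of class $C^2$ near $\Mcal_r$, coincides with $F$ on $\Mcal_r$, and satisfies
\begin{equation}\label{eq:grad}
\nabla g(X)=P_X\nabla f(X)+\lambda p\,U\diag(\sigma_i^{p-1})V^\top,\qquad X\in\Mcal_r .
\end{equation}
The rank to which $g$ refers will be clear from the context. For $r=0$ we set $\Pi_0=0$.

\begin{lemma}[Reduction to the fixed-rank manifold]\label{lem:red}
Let $\bar X\in\Mcal_r$.
\begin{itemize}
\item[(i)] $F\ge g$ near $\bar X$. Consequently $\nabla g(\bar X)\in\partial F(\bar X)$, and a local minimizer of $F$ on $\Mcal_r$ is a local minimizer of $F$.
\item[(ii)] $\bar X$ is second-order critical if and only if $\nabla g(\bar X)=0$ and $\langle E,\nabla^2g(\bar X)E\rangle\ge0$ for all $E\in\Tcal_{\bar X}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $C$ be a local Lipschitz constant of $f$. Near $\bar X$ we have $F(X)-g(X)\ge\sum_{i>r}(\lambda\sigma_i(X)^p-C\sigma_i(X))\ge0$, because $p<1$. This gives (i). Necessity in (ii) follows by expanding $g$ along the curves $\Pi_r(\bar X+tE)=\bar X+tE+O(t^2)$ with $E\in\Tcal_{\bar X}$. Sufficiency follows from $F(X)\ge g(\Pi_rX)$ and $\Pi_rX-\bar X=P_{\bar X}(X-\bar X)+O(\|X-\bar X\|^2)$.
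\end{proof}

We need the classical first-order perturbation formula for singular values in a form that allows the base point to move.

\begin{lemma}[Clustered singular values]\label{lem:sv}
Let $X_k\in\Mcal_r$ converge to $\bar X\in\Mcal_r$, with thin SVD factors $U_k\to U$ and $V_k\to V$. Let $h_k>0$ tend to zero, and suppose that
\[
(\sigma_i(X_k)-\sigma_{i+1}(X_k))/h_k\to\gamma_i\in[0,\infty],\qquad i\in[r-1].
\]
Split $[r]$ into intervals, called clusters, by cutting between $i$ and $i+1$ whenever $\gamma_i=\infty$. For a cluster $J$ let $\bar\sigma_J^k$ be the mean of $\sigma_i(X_k)$ over $J$, and put $a_i=\lim(\sigma_i(X_k)-\bar\sigma_J^k)/h_k$ for $i\in J$. Define
\[
\bar E=-U\diag(\bm a)V^\top,\qquad S_J(E)=\tfrac12\big(U_J^\top EV_J+V_J^\top E^\top U_J\big).
\]
If $E_k\to E$, then
\[
\Big(\big(\sigma_i(X_k+h_kE_k)-\bar\sigma_J^k\big)/h_k\Big)_{i\in J}\longrightarrow\eig S_J(E-\bar E).
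\]
\end{lemma}
\begin{proof}
The $m$ largest eigenvalues of $\widetilde X=\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$ are the singular values of $X$. Take an orthonormal eigenbasis of $\widetilde X_k$ that begins with the vectors $(u_i;v_i)/\sqrt2$, $i\in J$, formed from the columns of $U_k$ and $V_k$. In this basis,
\[
\frac{\widetilde X_k-\bar\sigma_J^kI}{h_k}+\widetilde E_k=\begin{pmatrix}A_k&B_k\\B_k^\top&C_k\end{pmatrix},
\]
where $A_k\to S_J(E-\bar E)$, the blocks $B_k$ are bounded, and all eigenvalues of $C_k$ diverge in modulus. On a fixed disc in $\mathbb C$ and for large $k$, the eigenvalues of this matrix are the zeros of $\det(A_k-zI-B_k(C_k-zI)^{-1}B_k^\top)$. This function converges uniformly to $\det(S_J(E-\bar E)-zI)$. By Weyl's inequality, the eigenvalues that stay bounded are exactly those with indices in $J$. Hurwitz's theorem finishes the proof.
\end{proof}

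\section{Proposed Iteratively Reweighted Nuclear Norm Algorithm with Randomized Extrapolation}
The following two assumptions are those of \cite{WWY}. They are in force throughout.

\begin{assumption}\label{as:1}
The function $f$ is of class $C^2$ and $\nabla f$ is $L_f$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:2}
The sublevel sets of $F$ are bounded.
\end{assumption}

Put $l_f=0$ if $f$ is convex and $l_f=L_f$ otherwise. The parameters are $\beta>L_f$, $\mu\in(0,1)$, a probability $\pi_0\in(0,1]$, and numbers $\bar\alpha\ge0$ and $\eta>0$ such that
\begin{equation}\label{eq:par}
\bar\alpha^2+\frac{\eta^2}{1-\mu}<\frac{\beta}{\beta+l_f}.
\end{equation}
In \cite{WWY} the requirement is $\bar\alpha<1$ for convex $f$ and $\bar\alpha^2<\beta/(\beta+3L_f)$ otherwise. Every such $\bar\alpha$ satisfies \eqref{eq:par} for all small $\eta$.

\begin{algorithm}[htbp]
\caption{EIRNRI with randomized extrapolation (R-EIRNRI)}\label{alg}
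\begin{algorithmic}[1]
\REQUIRE $X^0=X^{-1}\in\R^{m\times n}$, $\epsilon_1^0\ge\dots\ge\epsilon_m^0>0$ and $h_0>0$.
\FOR{$k=0,1,2,\dots$}
\STATE Set $w_i^k=p(\sigma_i(X^k)+\epsilon_i^k)^{p-1}$ for $i\in[m]$, and pick $\alpha_k\in[0,\bar\alpha]$.
\STATE Draw $D^k$ by \eqref{eq:D} and set $Y^k=X^k+D^k$.
\STATE Compute $X^{k+1}$ by \eqref{eq:step}.
\STATE Choose $\bm\epsilon^{k+1}$ as in Section~\ref{sec:eps}.
\STATE Set $h_{k+1}=(\|X^{k+1}-X^k\|^2+\mu h_k^2)^{1/2}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{A Weighted Nuclear Norm Surrogate with Randomized Extrapolation}
Write $\Delta^k=X^k-X^{k-1}$. The displacement in Algorithm~\ref{alg} is
\begin{equation}\label{eq:D}
D^k=\begin{cases}\alpha_k\Delta^k&\text{with probability }1-\pi_0,\\ \eta h_k\Xi^k&\text{with probability }\pi_0,\end{cases}
\end{equation}
where $\Xi^k$ is uniform in the unit ball of $\R^{m\times n}$. The coin and $\Xi^k$ are independent of each other and of the past. If the first alternative is always taken, the method is EIRNRI. In both cases the surrogate is
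\begin{equation}\label{eq:sur}
L_k(X)=\langle\nabla f(Y^k),X\rangle+\frac\beta2\|X-Y^k\|^2+\frac\beta2\|X-X^k\|^2+\lambda\sum_{i=1}^mw_i^k\sigma_i(X).
\end{equation}

\subsection{Subproblem Solution}
Suppose that $0<w_1^k\le\dots\le w_m^k$, and let $U\diag(\bm\sigma(Z^k))V^\top$ be any SVD of
\[
Z^k=\frac{X^k+Y^k}{2}-\frac{\nabla f(Y^k)}{2\beta}.
\]
By \cite{LZ} (see also \cite[Theorem 2.3]{WWY}), a global minimizer of $L_k$ is
\begin{equation}\label{eq:step}
X^{k+1}=U\diag\Big(\Big[\sigma_i(Z^k)-\frac{\lambda w_i^k}{2\beta}\Big]_+\Big)V^\top .
\end{equation}

\subsection{Updating the Smoothing Parameters}\label{sec:eps}
We allow any rule with the following properties.
\begin{itemize}
\item[(E1)] $0<\epsilon_i^{k+1}\le\epsilon_i^k$ for all $i$.
\item[(E2)] $\epsilon_i^{k+1}\le\mu\epsilon_i^k$ whenever $\sigma_i(X^{k+1})>0$.
\item[(E3)] $\sigma_i(X^{k+1})+\epsilon_i^{k+1}$ is nonincreasing in $i$.
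\end{itemize}
Property (E3) gives the order of the weights needed in \eqref{eq:step}. The adaptive rule of \cite[Algorithm 2]{WWY} satisfies (E1) and (E2) by its definition and (E3) by \cite[Theorem 3.3(i)]{WWY}. The simple rule $\bm\epsilon^{k+1}=\mu\bm\epsilon^k$ also qualifies. We assume that $\alpha_k$, the SVDs and the smoothing parameters are Borel functions of the quantities computed before them.

\section{Convergence Analysis}
Let $a=\frac{\beta+l_f}{2}\bar\alpha^2$ and $b=\frac{\beta+l_f}{2}\eta^2+\mu(\frac\beta2-a)$. Condition \eqref{eq:par} says that $c_0:=\frac\beta2-a-b>0$. Our merit function is
\[
H_k=F(X^k;\bm\epsilon^k)+a\|\Delta^k\|^2+bh_k^2,\qquad F(X;\bm\epsilon)=f(X)+\lambda\sum_{i=1}^m(\sigma_i(X)+\epsilon_i)^p .
\]
A statement that does not mention probability holds for every realization of the random draws, with constants that may depend on the realization.

\begin{lemma}[Sufficient decrease]\label{lem:dec}
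For all $k$, $H_{k+1}\le H_k-c_0h_{k+1}^2$. The sequences $\{X^k\}$ and $\{Z^k\}$ are bounded, and $\sum_kh_k^2<\infty$.
\end{lemma}
\begin{proof}
Assumption~\ref{as:1} and $\beta>L_f$ give
\[
f(X^{k+1})-f(X^k)\le\langle\nabla f(Y^k),\Delta^{k+1}\rangle+\frac\beta2\|X^{k+1}-Y^k\|^2+\frac{l_f}2\|D^k\|^2 .
\]
By (E1) and concavity, for each $i$,
\begin{equation}\label{eq:conc}
(\sigma_i(X^{k+1})+\epsilon_i^{k+1})^p-(\sigma_i(X^k)+\epsilon_i^k)^p\le w_i^k\big(\sigma_i(X^{k+1})-\sigma_i(X^k)\big).
\end{equation}
Together with $L_k(X^{k+1})\le L_k(X^k)$, these inequalities yield
\begin{equation}\label{eq:basic}
F(X^{k+1};\bm\epsilon^{k+1})\le F(X^k;\bm\epsilon^k)-\frac\beta2\|\Delta^{k+1}\|^2+\frac{\beta+l_f}2\|D^k\|^2 .
\end{equation}
Inserting $\|D^k\|^2\le\bar\alpha^2\|\Delta^k\|^2+\eta^2h_k^2$ and $\|\Delta^{k+1}\|^2=h_{k+1}^2-\mu h_k^2$ proves the first claim. The others follow from $\min F\le F(X^k)\le H_k\le H_0$ and Assumption~\ref{as:2}.
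\end{proof}

\subsection{Rank Identification}
The proof of part (i) below follows \cite[Proposition 3.2]{WWY}.

\begin{proposition}\label{prop:id}
There are $r\in\{0,\dots,m\}$, $\hat k\in\mathbb N$ and $C_1>0$ such that the following statements hold for all $k\ge j\ge\hat k$.
\begin{itemize}
\item[(i)] $\Rank(X^k)=r$. For $i\in[r]$, $\sigma_i(X^k)\ge1/C_1$ and $\epsilon_i^k\le C_1h_k^2$.
\item[(ii)] $c_0\sum_{t=j+1}^kh_t^2\le F(X^j)-F(X^k)+C_1h_j^2$.
\item[(iii)] $\|\nabla g(X^k)\|\le C_1h_k$.
\end{itemize}
Moreover, $F(X^k)$ has a limit $F^*$, and every cluster point $X^*$ satisfies $X^*\in\Mcal_r$, $F(X^*)=F^*$ and $\nabla g(X^*)=0$.
\end{proposition}
\begin{proof}
(i) Since $\{Z^k\}$ is bounded, \eqref{eq:step} provides $\tau>0$ such that $\sigma_i(X^k)+\epsilon_i^k\le\tau$ implies $\sigma_i(X^{k+1})=0$. By (E1), the $i$th singular value then stays zero forever. Now suppose that $\sigma_i(X^k)>0$ infinitely often. Then $\sigma_i(X^k)+\epsilon_i^k>\tau$ for all $k$, and $\epsilon_i^k\to0$ by (E1) and (E2). Thus $\sigma_i(X^k)\ge\tau/2$ eventually, and (E2) gives $\epsilon_i^k=O(\mu^k)$. Since $h_k^2\ge\mu^kh_0^2$, this proves (i).

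(ii) Let $\hat H_k$ be $H_k$ without the summands with $i>r$. For large $k$ the right-hand side of \eqref{eq:conc} vanishes for $i>r$, so the proof of Lemma~\ref{lem:dec} gives $\hat H_{k+1}\le\hat H_k-c_0h_{k+1}^2$. By (i), $0\le\hat H_k-F(X^k)=O(h_k^2)$. This proves (ii) and the convergence of $F(X^k)$.

(iii) Let $U,V$ consist of the first $r$ singular vectors in \eqref{eq:step}. Then $2\beta P_{X^{k+1}}(Z^k-X^{k+1})=\lambda U\diag(w_i^k)V^\top$. Hence \eqref{eq:grad} becomes
\begin{align*}
\nabla g(X^{k+1})={}&P_{X^{k+1}}\big[\nabla f(X^{k+1})-\nabla f(Y^k)-2\beta\Delta^{k+1}+\beta D^k\big]\\
&+\lambda U\diag\big(p\,\sigma_i(X^{k+1})^{p-1}-w_i^k\big)V^\top .
\end{align*}
Both terms are $O(h_{k+1})$, by (i) and the bounds $\|\Delta^{k+1}\|\le h_{k+1}$ and $\|D^k\|\le h_k\le h_{k+1}/\sqrt\mu$. The assertions about cluster points follow by continuity.
\end{proof}

\subsection{Local Properties: Growth of the Steps and Tangent Paths}
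An escape from a saddle begins at a scale that tends to zero. The next lemma shows that, once the steps have grown fast enough, they can no longer tend to zero. Such growth therefore cannot occur late in the run.

\begin{lemma}[No fast growth]\label{lem:growth}
For each cluster point $X^*$ there is $K>0$ with the following property. For every $T\ge1$, all sufficiently large $j$ with $X^j$ sufficiently close to $X^*$ satisfy
\[
\sum_{t=1}^Th_{j+t}^2\le KTh_j^2 .
\]
\end{lemma}
\begin{proof}
Let $\Hcal=\nabla^2g(X^*)$. For $\delta\in(0,1)$ let $\mathcal U_\delta$ be a ball around $X^*$ on which $\|\nabla^2g-\Hcal\|\le\delta$. If $X$ and $X+E$ lie in $\mathcal U_\delta$, then
\begin{align*}
g(X)-g(X+E)&\le\|\nabla g(X)\|\,\|E\|+\tfrac12\|\Hcal^\dagger\|\,\|\Hcal E\|^2+\tfrac\delta2\|E\|^2,\\
\|\Hcal E\|&\le\|\nabla g(X)\|+\|\nabla g(X+E)\|+\delta\|E\|.
\end{align*}
For $k>j\ge\hat k$ put $S_k=\sum_{t=j+1}^kh_t^2$ and $\ell_k=\sum_{t=j+1}^kh_t\ge\|X^k-X^j\|$. By Proposition~\ref{prop:id}(ii) and (iii), there is $C_2\ge1$, independent of $\delta$, $j$ and $k$, such that
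\begin{equation}\label{eq:two}
S_k\le C_2\big(h_k^2+h_j^2+h_j\ell_k+\delta\ell_k^2\big)\qquad\text{if }X^j,X^k\in\mathcal U_\delta .
\end{equation}
Given $T$, set $R=\sqrt{8C_2T}$, $\omega=1/(12C_2R)$ and $\delta=1/(16C_2R^2)$. Let $X^j$ lie in the ball concentric with $\mathcal U_\delta$ and of half its radius. Let $j$ be so large that $(T+R\sqrt{2C_2})\sup_{t\ge j}h_t$ is smaller than this half radius.

Suppose that $h_j\le\omega\sqrt{S_{j+T}}$. We claim that
\begin{equation}\label{eq:ind}
\ell_k\le R\sqrt{S_k}\quad\text{and}\quad S_k\le2C_2h_k^2\qquad\text{for all }k\ge j+T .
\end{equation}
For $k=j+T$ we have $X^k\in\mathcal U_\delta$ and $\ell_k\le\sqrt{TS_k}\le R\sqrt{S_k}$. For larger $k$, the claim for $k-1$ gives $\ell_k\le R\sqrt{2C_2}\,h_{k-1}+h_k$, so that $X^k\in\mathcal U_\delta$. It also gives $\ell_k\le2R\sqrt{S_k}$. In both cases \eqref{eq:two} implies
\[
S_k\le C_2h_k^2+C_2(\omega^2+2R\omega+4R^2\delta)S_k\le C_2h_k^2+\tfrac12S_k .
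\]
This is the second inequality in \eqref{eq:ind}. It yields $\sqrt{S_k}-\sqrt{S_{k-1}}\ge h_k^2/(2\sqrt{S_k})\ge h_k/R$, which carries the first inequality from $k-1$ to $k$.

By \eqref{eq:ind}, $h_k^2\ge S_{j+T}/(2C_2)>0$ for all $k\ge j+T$, contrary to Lemma~\ref{lem:dec}. Hence $S_{j+T}<h_j^2/\omega^2=1152\,C_2^3\,Th_j^2$.
\end{proof}

We now rescale the iterates by $h_k$. Let $U^k,V^k$ be the thin SVD factors of $X^k$. Let $\bm\gamma^k$ have the entries $(\sigma_i(X^k)-\sigma_{i+1}(X^k))/h_k$ for $1\le i<\Rank(X^k)$, regarded as points of the compact interval $[0,\infty]$. With $g$ taken at the rank of $X^k$, put
\[
\Zcal_k=\Big(X^k,U^k,V^k,\bm\gamma^k,\frac{\nabla g(X^k)}{h_k}\Big),\qquad
\Zcal_{k,T}=\Big(\Zcal_k,\frac{X^{k+1}-X^k}{h_k},\dots,\frac{X^{k+T}-X^k}{h_k}\Big).
\]
For each $T\ge0$ these variables take values in a separable metric space, namely a disjoint union over the possible ranks. The following lemma is the only place where probability is used. It is in the spirit of the attainability arguments of stochastic approximation \cite{Ben}.

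\begin{lemma}\label{lem:prob}
Almost surely the following holds for every $T\ge0$, every cluster point of $\{\Zcal_{k,T}\}_k$, and every $\Xi$ with $\|\Xi\|\le1$. There is a subsequence along which $\Zcal_{k,T}$ tends to that cluster point and $D^{k+T}/h_{k+T}\to\eta\Xi$.
\end{lemma}
\begin{proof}
Fix $T$, a member $\mathcal O$ of a countable base of the state space, and an open ball $\mathcal B$ with rational center and radius that meets the open unit ball. Let $A_k$ be the event that $\Zcal_{k,T}\in\mathcal O$, iteration $k+T$ takes the second alternative in \eqref{eq:D}, and $\Xi^{k+T}\in\mathcal B$. Given everything before that draw, the probability of $A_k$ is a positive constant times the indicator of $\{\Zcal_{k,T}\in\mathcal O\}$. L\'evy's extension of the Borel--Cantelli lemma \cite[Theorem 12.15]{Wil} states that adapted events almost surely occur infinitely often when the sum of their conditional probabilities diverges. So, almost surely, $A_k$ occurs infinitely often if $\Zcal_{k,T}\in\mathcal O$ does. We intersect these countably many events of probability one, and let $\mathcal O$ and $\mathcal B$ shrink to the given points.
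\end{proof}

Fix a realization for which Lemma~\ref{lem:prob} holds, and a cluster point $X^*$ of rank $r\ge1$. Write $\Tcal=\Tcal_{X^*}$ and $\Hcal=\nabla^2g(X^*)$. Let $\Gamma$ be the nonempty compact set of all $\bm\gamma$ such that $(X^*,\bm\gamma)$ is a cluster point of $\{(X^k,\bm\gamma^k)\}$. \emph{Choose $\bm\gamma\in\Gamma$ with the largest number of infinite entries.} This extremal choice imitates Federer's dimension reduction \cite{Fed}. By Proposition~\ref{prop:id}(iii) and compactness, $\{\Zcal_k\}$ has a cluster point $\Zcal=(X^*,U,V,\bm\gamma,G)$.

Let the clusters $J$, the maps $S_J$ and the matrix $\bar E\in\Tcal$ be as in Lemma~\ref{lem:sv}. They are determined by $\Zcal$. The number $\kappa_J=\lambda p(1-p)\sigma_i(X^*)^{p-2}$ is the same for all $i\in J$. For $E\in\Tcal$ define
\begin{align*}
\|E\|_M^2&=\big\langle E,(2\beta I-\nabla^2f(X^*))E\big\rangle+\sum_J\frac{\kappa_J}{|J|}\big(\tr S_J(E)\big)^2,\\
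AE&=\Big(\sqrt{\kappa_J}\,\Big[S_J(E)-\frac{\tr S_J(E)}{|J|}I\Big]\Big)_J .
\end{align*}
Then $\|\cdot\|_M$ is a Euclidean norm and $A$ is linear. Let $\Lambda(E)$ list the ordered eigenvalues of the blocks of $AE$, block by block. The map $\Lambda$ is Lipschitz and positively homogeneous, it depends only on $AE$, and $\|\Lambda(E)\|=\|AE\|$. Thus
\begin{equation}\label{eq:d}
d(E,E')=\big(\|E-E'\|_M^2+\|\Lambda(E)-\Lambda(E')\|^2\big)^{1/2}
\end{equation}
is a metric on $\Tcal$ that lies between two positive multiples of $\|E-E'\|$.

We call $E_0=0,E_1,\dots,E_T$ a \emph{tangent path} if $(\Zcal,E_1,\dots,E_T)$ is a cluster point of $\{\Zcal_{k,T}\}_k$. Its \emph{scales} are the positive numbers given by $s_0=1$ and $s_{t+1}^2=\|E_{t+1}-E_t\|^2+\mu s_t^2$. Along a subsequence that realizes the path, $h_{k+t}/h_k\to s_t$. Since the iterates eventually lie on $\Mcal_r$, every $E_t$ belongs to $\Tcal$.

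\begin{lemma}[Limit dynamics]\label{lem:path}
There is $C>0$ such that every tangent path $E_0,\dots,E_T$ has the following properties.
\begin{itemize}
\item[(i)] $\sum_{t=1}^Ts_t^2\le KT$.
\item[(ii)] $\|G+\Hcal E_T\|+\|A(E_T-\bar E)\|\le Cs_T$.
\item[(iii)] For every $W\in\Tcal$ with $\|W\|\le\eta(\beta-L_f)s_T$, the path extends to a tangent path whose next point $E_{T+1}$ minimizes
\begin{equation}\label{eq:model}
\langle G,E\rangle+\tfrac12\langle E,\Hcal E\rangle+\tfrac12d(E-\bar E,E_T-\bar E)^2-\langle W,E\rangle\qquad\text{over }E\in\Tcal .
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
Limits are taken along a subsequence that realizes the path. Part (i) follows from Lemma~\ref{lem:growth}.

(ii) We have $\nabla g(X^{k+T})/h_k\to G+\Hcal E_T$, so Proposition~\ref{prop:id}(iii) bounds the first term. Let $\Gamma'$ consist of the elements of $\Gamma$ that are infinite wherever $\bm\gamma$ is. By the choice of $\bm\gamma$, their remaining entries are finite. As $\Gamma'$ is compact, these entries have a common finite bound $C'$. Between the iterations $k$ and $k+T$ the singular values move by $O(h_k)$, and $X^{k+T}\to X^*$. Hence every cluster point of $\bm\gamma^{k+T}$ along the subsequence lies in $\Gamma'$. By Lemma~\ref{lem:sv}, consecutive eigenvalues of $S_J(E_T-\bar E)$ therefore differ by at most $C's_T$. This bounds the traceless part of each block.

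(iii) Put $D=(\beta I-\nabla^2f(X^*))^{-1}W$, so that $\|D\|\le\eta s_T$. By Lemma~\ref{lem:prob} we can choose the subsequence with $D^{k+T}/h_k\to D$. By Lemma~\ref{lem:growth} with $T+1$ in place of $T$, we can also assume that $(X^{k+T+1}-X^k)/h_k$ has a limit $E_{T+1}$.

Let $X_k'\in\Mcal_r$ be any points with $(X_k'-X^k)/h_k\to E\in\Tcal$, and write $\hat E=E-E_T$. We split $L_{k+T}(X_k')-L_{k+T}(X^{k+T})$ into three parts and divide each by $h_k^2$. The first part is $F(X_k')-F(X^{k+T})$. Since $F=g$ on $\Mcal_r$, its limit is
\[
\langle G,\hat E\rangle+\tfrac12\langle E,\Hcal E\rangle-\tfrac12\langle E_T,\Hcal E_T\rangle .
\]
The second part is the increment of the first three terms of \eqref{eq:sur} minus the increment of $f$. By Taylor's formula its limit is
\[
\tfrac12\big\langle\hat E,(2\beta I-\nabla^2f(X^*))\hat E\big\rangle-\langle W,\hat E\rangle .
\]
With $\sigma_i=\sigma_i(X^{k+T})$ and $\sigma_i'=\sigma_i(X_k')$, the third part is
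\[
\lambda\sum_{i\le r}\big[w_i^{k+T}(\sigma_i'-\sigma_i)-(\sigma_i')^p+\sigma_i^p\big].
\]
Proposition~\ref{prop:id}(i) gives $w_i^{k+T}=p\sigma_i^{p-1}+O(h_k^2)$. By Taylor's formula and Lemma~\ref{lem:sv}, the limit of the third part is
\[
\tfrac12\sum_J\kappa_J\big\|\eig S_J(E-\bar E)-\eig S_J(E_T-\bar E)\big\|^2 .
\]
Decompose each eigenvalue vector orthogonally into its mean and the remainder. The three limits then add up to \eqref{eq:model} plus a constant independent of $E$.

For any $E\in\Tcal$, the points $X_k'=\Pi_r(X^k+h_kE)$ are of the form just considered. So are the points $X^{k+T+1}$, with limit $E_{T+1}$. Passing to the limit in $L_{k+T}(X^{k+T+1})\le L_{k+T}(X_k')$ proves (iii).
\end{proof}

\subsection{Global Convergence to Second-Order Critical Points}
By Lemma~\ref{lem:path}, the rescaled method is a proximal point method for a quadratic function in a nonsmooth metric, and we may add a small linear term $W$ of our choice at each step. We record two facts about such steps.

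Let $d$ be any metric on a Euclidean space with $c\|y-y'\|\le d(y,y')\le c^{-1}\|y-y'\|$ for some $c>0$. Let $\psi$ be differentiable, and let $y^+$ minimize $\psi+\frac12d(\cdot,y)^2$. Then
\begin{equation}\label{eq:prox}
\psi(y^+)\le\psi(y)-\tfrac{c^2}2\|y^+-y\|^2,\qquad\|\nabla\psi(y^+)\|\le c^{-2}\|y^+-y\| .
\end{equation}
The first inequality compares $y^+$ with $y$. For the second, compare $y^+$ with $y^++sv$ for a unit vector $v$, use $d(y^++sv,y)\le d(y^+,y)+s/c$, and let $s\downarrow0$.

A constant linear term along a direction of negative curvature moves the saddle of a quadratic form to a point where the form is negative. The next lemma uses this observation.

\begin{lemma}[Tilting]\label{lem:tilt}
Let $d$ be as above and let $q(y)=\frac12\langle y,By\rangle$, where $B$ is symmetric and $Bu=-\nu u$ with $\nu>0$ and $\|u\|=1$. There is a constant $C_*$, depending only on $B$, $\nu$ and $c$, with the following property. Let $\omega>0$, $q(y_0)\le\omega^2$ and $\langle u,y_0\rangle\ge0$. Suppose that
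\[
y_t\in\argmin_y\big\{q(y)-\omega\langle u,y\rangle+\tfrac12d(y,y_{t-1})^2\big\}\quad\text{and}\quad q(y_t)\ge0\qquad\text{for }t\in[T].
\]
Then $T\le C_*$ and $\|y_T-y_0\|\le C_*\omega$.
\end{lemma}
\begin{proof}
Let $\psi=q-\omega\langle u,\cdot\rangle$ and $\delta_t=\|y_t-y_{t-1}\|$. We have $q(y)=\frac12\langle By,B^\dagger By\rangle$ and $\langle u,B^\dagger u\rangle=-1/\nu$. So there is $c'>0$ such that $\|By-\omega u\|\le c'\omega$ implies $q(y)<0$. By \eqref{eq:prox}, it follows that $\delta_t\ge c^2c'\omega$ for every $t\in[T]$.

Again by \eqref{eq:prox}, $\nu\langle u,y_T\rangle=-\langle u,By_T\rangle\le c^{-2}\delta_T$. Hence $\psi(y_T)\ge-\omega\delta_T/(\nu c^2)$. Since $\psi(y_0)\le\omega^2$,
\[
\frac{c^2}2\sum_{t=1}^T\delta_t^2\le\omega^2+\frac{\omega\delta_T}{\nu c^2}.
\]
Therefore $\sum_t\delta_t^2\le C''\omega^2$, where $C''$ depends only on $\nu$ and $c$. The lower bound on $\delta_t$ now gives $T\le C''/(c^2c')^2$ and $\sum_t\delta_t\le C''\omega/(c^2c')$.
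\end{proof}

We can now prove the main result.

\begin{theorem}[Second-order global convergence]\label{thm:main}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $\{X^k\}$ be generated by Algorithm~\ref{alg} from an arbitrary initial point.
\begin{itemize}
\item[(i)] For every realization, $\{X^k\}$ is bounded, $F(X^k)$ converges, and $\Rank(X^k)$ is eventually equal to a constant $r$. Every cluster point is a critical point of rank $r$.
\item[(ii)] With probability one, every cluster point of $\{X^k\}$ is second-order critical.
\end{itemize}
\end{theorem}
\begin{proof}
Part (i) is contained in Lemmas~\ref{lem:red} and~\ref{lem:dec} and Proposition~\ref{prop:id}. For (ii), fix a realization as in Lemma~\ref{lem:prob} and suppose that a cluster point $X^*$ is not second-order critical. By Lemma~\ref{lem:red}(ii), $r\ge1$ and the form $\langle E,\Hcal E\rangle$ takes a negative value on $\Tcal$. We use the notation of Lemma~\ref{lem:path}, with $d$ given by \eqref{eq:d}.

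\emph{Step 1: removing the neutral directions.} Let $\bar G=G+\Hcal\bar E$. If some $E'\in\Tcal$ satisfies $AE'=0$ and $\bar G+\Hcal E'=0$, we replace $\bar E$ by $\bar E+E'$. This leaves all statements of Lemma~\ref{lem:path} unchanged and makes $\bar G=0$. We call this the \emph{homogeneous case}, and the opposite case \emph{inhomogeneous}.

Let $\mathcal N=\{E\in\Tcal:\Hcal E=0,\ AE=0\}$, and let $\Xcal$ be its orthogonal complement in $\Tcal$ with respect to $\|\cdot\|_M$. The form $\langle x,\Hcal x\rangle$ still takes a negative value on $\Xcal$. For a tangent path, write $E_t-\bar E=x_t+n_t$ with $x_t\in\Xcal$ and $n_t\in\mathcal N$. We call the points $x_t$ obtained from all tangent paths \emph{reachable}.

In these coordinates, \eqref{eq:model} is the sum of a function of $x$ and a function of $n$. So for every $W\in\Xcal$ with $\|W\|\le\eta(\beta-L_f)s_t$, which we call \emph{admissible}, a path ending at $x_t$ extends with
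\begin{equation}\label{eq:x}
x_{t+1}\in\argmin_{x\in\Xcal}\big\{Q(x)+\tfrac12d(x,x_t)^2-\langle W,x\rangle\big\},\qquad Q(x)=\langle\bar G,x\rangle+\tfrac12\langle x,\Hcal x\rangle .
\end{equation}
Lemma~\ref{lem:path}(ii) reads $\|\bar G+\Hcal x_t\|+\|Ax_t\|\le Cs_t$. The linear map $x\mapsto(\Hcal x,Ax)$ is injective on $\Xcal$. In the inhomogeneous case, even $(s,x)\mapsto(s\bar G+\Hcal x,Ax)$ is injective on $\R\times\Xcal$. Hence there is a constant $C_3$, common to all paths, such that
\begin{equation}\label{eq:scale}
\|x_t\|\le C_3s_t\quad\text{in both cases},\qquad1\le C_3s_t\quad\text{in the inhomogeneous case}.
\end{equation}

\emph{Step 2: no reachable point lies below the critical level.} Extend any tangent path indefinitely with $W=0$. By Lemma~\ref{lem:path}(i) and \eqref{eq:scale}, $\{x_t\}$ has a cluster point $\hat x$. By \eqref{eq:prox}, $Q(x_t)$ is nonincreasing along the extension, so it converges to $Q(\hat x)$. Then \eqref{eq:prox} shows that $x_{t+1}-x_t\to0$ and that $\hat x$ is a critical point of $Q$ on $\Xcal$. All critical points of a quadratic function have the same value, and the initial path was arbitrary. Fixing one such $\hat x$, we obtain
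\begin{equation}\label{eq:inf}
\inf\{Q(x):x\text{ is reachable}\}=Q(\hat x).
\end{equation}

\emph{Step 3: the inhomogeneous case.} Put $q(y)=Q(\hat x+y)-Q(\hat x)=\frac12\langle y,\Hcal y\rangle$ for $y\in\Xcal$. Let $u\in\Xcal$ be a unit eigenvector of this form with a negative eigenvalue. By \eqref{eq:scale}, for small $\omega>0$ the terms $W=\pm\omega u$ are admissible at every step. By \eqref{eq:inf}, some path ends at a point $\hat x+y_0$ with $q(y_0)\le\omega^2$. Choose the sign of $u$ so that $\langle u,y_0\rangle\ge0$, and extend this path indefinitely with $W=\omega u$. By \eqref{eq:inf}, the resulting points $\hat x+y_t$ satisfy $q(y_t)\ge0$ for all $t$. This contradicts Lemma~\ref{lem:tilt} for the metric $d(\hat x+y,\hat x+y')$.

\emph{Step 4: the homogeneous case.} Here the admissible terms may shrink together with $x_t$, so we rescale once more. The function $N(x)=\|x\|_M^2+\|Ax\|^2$ is a positive definite quadratic form. There is a nonzero reachable point, since $x_t=0$ and $W\ne0$ force $x_{t+1}\ne0$ in \eqref{eq:x}. As $Q(\hat x)=Q(0)=0$, equation \eqref{eq:inf} shows that
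\[
\vartheta=\inf\Big\{\frac{\langle x,\Hcal x\rangle}{N(x)}:x\ne0\text{ is reachable}\Big\}\in[0,\infty).
\]
Consider the quadratic form $q(y)=\frac12(\langle y,\Hcal y\rangle-\vartheta N(y))$ on $\Xcal$. It is nonnegative at all multiples of reachable points. Since $\vartheta\ge0$, it has a unit eigenvector $u$ with a negative eigenvalue.

Let $\chi=1+\vartheta$. The metric $d$ is the Euclidean distance between images under the positively homogeneous map $x\mapsto(x,\Lambda(x))$, and the squared norm of this image is $N(x)$. Expanding squares gives
\begin{equation}\label{eq:key}
d(y,\chi y')^2=\chi\,d(y,y')^2-\vartheta N(y)+\chi\vartheta N(y').
\end{equation}
Let $C_*$ be the constant of Lemma~\ref{lem:tilt} for $q$ and the metric $\sqrt\chi\,d$. Fix $\omega>0$ with
\[
C_*\omega\le\tfrac12,\qquad2C_3\omega\le\eta(\beta-L_f).
\]
By the definition of $\vartheta$, some path ends at a point $x_T\ne0$ such that $y_0=x_T/\|x_T\|$ satisfies $q(y_0)\le\omega^2$. Choose the sign of $u$ so that $\langle u,y_0\rangle\ge0$, and put $\rho_t=\chi^{-t}\|x_T\|$.

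Suppose that the path has been extended to $x_{T+t}=\rho_ty_t$ with $\|y_t\|\ge\frac12$. By \eqref{eq:scale}, $s_{T+t}\ge\rho_t/(2C_3)$, so $W=\rho_{t+1}\omega u$ is admissible. Extend the path with this $W$. Substitute $x=\rho_{t+1}y$ in \eqref{eq:x}, divide by $\rho_{t+1}^2$, and apply \eqref{eq:key}. We find that $y_{t+1}=x_{T+t+1}/\rho_{t+1}$ minimizes
\[
q(y)-\omega\langle u,y\rangle+\tfrac\chi2\,d(y,y_t)^2 .
\]
Moreover $q(y_{t+1})\ge0$, because $x_{T+t+1}$ is reachable. Lemma~\ref{lem:tilt}, applied to $y_0,\dots,y_{t+1}$, gives $\|y_{t+1}-y_0\|\le\frac12$ and hence $\|y_{t+1}\|\ge\frac12$. The construction therefore continues for all $t$. But the same lemma gives $t+1\le C_*$, a contradiction.

Both cases are impossible, which proves (ii).
\end{proof}

The next corollary turns second-order criticality into information about the identified rank. The underlying estimates are of a known type for local minimizers: the first belongs to the lower bound theory of \cite{CXY,Zeng}, and the second is a dimension count as in \cite{Pat}. Theorem~\ref{thm:main} makes them available for the output of the algorithm.

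\begin{corollary}[The identified rank]\label{cor:rank}
Almost surely, every cluster point $X^*$ satisfies
\[
L_f\,\sigma_i(X^*)^{2-p}\ge\lambda p(1-p)\quad\text{for }i\in[r],\qquad\frac{r(r+1)}2\le\Rank\nabla^2f(X^*).
\]
In particular, if $f$ depends on $X$ only through $s$ linear measurements, then $r(r+1)/2\le s$.
\end{corollary}
\begin{proof}
Let $X^*=U\Sigma V^\top$ be a thin SVD, and let $E=USV^\top$ with $S\ne0$ symmetric. For small $t$, $\|X^*+tE\|_p^p=\tr(\Sigma+tS)^p$. Theorem~\ref{thm:main} and the Daleckii--Krein formula \cite{Bhatia} give
\[
\langle E,\nabla^2f(X^*)E\rangle\ge\lambda p\sum_{i,j=1}^r\frac{\sigma_j^{p-1}-\sigma_i^{p-1}}{\sigma_i-\sigma_j}S_{ij}^2>0,
\]
where the quotient means $(1-p)\sigma_i^{p-2}$ if $\sigma_i=\sigma_j$. Taking $S=e_ie_i^\top$ proves the first bound. The second holds because $\nabla^2f(X^*)$ is positive definite on a subspace of dimension $r(r+1)/2$.
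\end{proof}

\section{Convergence Analysis Under the KL Property}
We now show that the randomization does not affect the order of convergence. The argument follows the scheme of Attouch and Bolte \cite{AB}, as does \cite[Section 4]{WWY}.

\begin{assumption}\label{as:KL}
There are a cluster point $X^*$ and a continuous concave function $\Phi$ on some $[0,s_*)$, with $\Phi(0)=0$ and with a continuous positive derivative on $(0,s_*)$, such that
\[
\Phi'\big(F(X)-F(X^*)\big)\,\|\nabla g(X)\|\ge1
\]
for all $X\in\Mcal_r$ near $X^*$ with $F(X)>F(X^*)$.
\end{assumption}

By Lemma~\ref{lem:red}(i), this holds whenever $F$ has the KL property at $X^*$.

\begin{theorem}[Convergence and local rates]\label{thm:KL}
For every realization that satisfies Assumption~\ref{as:KL}, $\sum_k\|X^{k+1}-X^k\|<\infty$ and $X^k\to X^*$. If $\Phi(s)=cs^{1-\theta}$ with $c>0$, the following statements hold.
\begin{itemize}
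\item[(i)] If $\theta\in[0,\frac12]$, then $\|X^k-X^*\|=O(\rho^k)$ for some $\rho\in(0,1)$.
\item[(ii)] If $\theta\in(\frac12,1)$, then $\|X^k-X^*\|=O\big(k^{-\frac{1-\theta}{2\theta-1}}\big)$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $R_k=\sum_{t\ge k}h_t^2$, so that $0<R_k\to0$. Letting the upper index in Proposition~\ref{prop:id}(ii) tend to infinity, we find $C_4$ with
\[
R_k\le C_4\max\{h_k^2,\,F(X^k)-F^*\}\qquad\text{for }k\ge\hat k .
\]
If the maximum equals $h_k^2$, then $h_k\ge\sqrt{R_k/C_4}$. Otherwise, for $X^k$ near $X^*$, Assumption~\ref{as:KL} and Proposition~\ref{prop:id}(iii) give $C_1\Phi'(R_k/C_4)h_k\ge1$. Define the concave function $\Psi(s)=2\sqrt{C_4s}+C_1C_4\Phi(s/C_4)$. For large $k$ with $X^k$ in a fixed ball $\mathcal U$ around $X^*$, we obtain
\begin{equation}\label{eq:KL}
\Psi'(R_k)h_k\ge1,\qquad\text{and hence}\qquad h_k\le\Psi'(R_k)h_k^2\le\Psi(R_k)-\Psi(R_{k+1}).
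\end{equation}
If $j$ is large and $X^j,\dots,X^k\in\mathcal U$, then $\|X^{k+1}-X^j\|\le\Psi(R_j)+h_{k+1}$. So if $X^j$ is also close to $X^*$, all later iterates stay in $\mathcal U$ by induction. Summing \eqref{eq:KL} proves finite length, convergence to $X^*$, and $\|X^k-X^*\|\le\Psi(R_k)$ for large $k$.

Now let $\Phi(s)=cs^{1-\theta}$ and $\bar\theta=\max\{\theta,\frac12\}$. Then $\Psi(s)=O(s^{1-\bar\theta})$, and \eqref{eq:KL} gives $R_k-R_{k+1}=h_k^2\ge c'R_k^{2\bar\theta}$ for some $c'>0$. If $\bar\theta=\frac12$, then $R_k$ decays geometrically, which proves (i). If $\theta>\frac12$, convexity of $s^{1-2\theta}$ gives $R_{k+1}^{1-2\theta}-R_k^{1-2\theta}\ge c'(2\theta-1)$. Thus $R_k=O(k^{-1/(2\theta-1)})$, which proves (ii).
\end{proof}

In \cite{WWY}, finite termination is also stated when an auxiliary function has KL exponent zero. That function contains the term $\frac\beta2\|X-Y\|^2$, which rules out this exponent at its critical points, so we state no counterpart.

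The last step of the following proof is a standard gradient flow argument; see \cite{RB} for related results.

\begin{corollary}[Linear convergence to a local minimizer]\label{cor:min}
Almost surely the following holds. Suppose that, for some cluster point $X^*$ and some $c>0$,
\[
\|\nabla g(X)\|^2\ge c\,|F(X)-F(X^*)|\qquad\text{for all }X\in\Mcal_r\text{ near }X^* .
\]
Then $X^*$ is a local minimizer of \eqref{P}, and $X^k\to X^*$ linearly.
\end{corollary}
\begin{proof}
The rate is Theorem~\ref{thm:KL}(i). Suppose that $X^*$ is not a local minimizer. By Lemma~\ref{lem:red}(i), for each small $\delta>0$ there is a point of $\Mcal_r$ within $\delta/2$ of $X^*$ at which $F<F^*$. Follow the flow $\dot X=-\nabla g(X)$ on $\Mcal_r$ from this point. The gap $v=F^*-F(X)$ satisfies $\dot v\ge cv$, so the flow reaches distance $\delta$ from $X^*$. Since also $\frac{d}{dt}\sqrt v\ge\frac{\sqrt c}2\|\dot X\|$, we have $v\ge c\delta^2/16$ at that time. Hence $X^*$ is not second-order critical, contrary to Theorem~\ref{thm:main}(ii).
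\end{proof}

The hypothesis holds, for example, if the form $\nabla^2g(X^*)$ is nondegenerate on $\Tcal_{X^*}$.

\section{Examples: Random Initialization Is Not Enough}\label{sec:ex}
In this section EIRNRI means the original method, with $D^k=\alpha_k\Delta^k$ and the smoothing rule of \cite[Algorithm 2]{WWY}. All iterates below have rank zero or full rank, and the entries of $\bm\epsilon^0$ are equal. The rule then multiplies $\bm\epsilon$ by $\mu$ when the new iterate has full rank, and leaves it unchanged when the new iterate is zero. Here we read its thresholds that refer to an empty index set as $+\infty$.

\subsection{Matrix Completion}
We observe only the diagonal of the $n\times n$ matrix of ones.

\begin{proposition}\label{prop:ex1}
Let $m=n\ge2$, $f(X)=\frac12\sum_i(X_{ii}-1)^2$, $p\in(0,1)$ and $\beta>1$.
\begin{itemize}
\item[(i)] Every second-order critical point has rank at most one. Hence, from any initial point, R-EIRNRI almost surely identifies a rank $r\le1$.
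\item[(ii)] Let $\epsilon_i^0=1$, $\alpha_1=0$ and $\bar\alpha<1$. For all small $\lambda>0$ there is a nonempty open set of initial points from which EIRNRI identifies the rank $n$. All its cluster points are then strict saddles.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Let $X=U\Sigma V^\top$ have rank $r\ge2$ and satisfy $\nabla g(X)=0$. The matrices $D=-\nabla f(X)$ and $\Theta=\lambda p\Sigma^{p-1}$ are diagonal, and \eqref{eq:grad} gives $DV=U\Theta$ and $DU=V\Theta$. Hence $D^2V=V\Theta^2$, so $V_{ij}\ne0$ implies $|D_{ii}|=\Theta_{jj}$. It follows that $U=SV$ for a diagonal matrix $S$ of signs. Thus $X=SRR^\top$ with $R=V\Sigma^{1/2}$, and every nonzero row of $R$ is an eigenvector of $R^\top R=\Sigma$.

Take a nonzero row $v$ with eigenvalue $\sigma_r$, and a unit eigenvector $v'\perp v$ of $\Sigma$ with eigenvalue $\sigma'\ge\sigma_r$. Replace this row by $v\cos t+\|v\|v'\sin t$. The matrix $SRR^\top$ moves by $O(t)$ and keeps its diagonal, so $f$ is unchanged. Only two of its singular values change. Their sum is constant, and their product becomes
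\[
\sigma_r\sigma'-\|v\|^2\big(\sigma'-\sigma_r+\|v\|^2\big)\sin^2t .
\]
For fixed $x+y$, the derivative of $x^p+y^p$ with respect to $xy$ is $p(y^{p-1}-x^{p-1})/(x-y)$, which is locally bounded below by a positive number. So $F$ decreases by at least $ct^2$ for some $c>0$, and $X$ is not second-order critical.

(ii) Put $\gamma=1/(2\beta)<\frac12$. The matrix $Z^0=X^0-\gamma\nabla f(X^0)$ vanishes at $X^0=-\frac\gamma{1-\gamma}I$. Hence $X^1=0$ for all $X^0$ in a neighborhood of that point. Since $\alpha_1=0$, we get $X^2=\gamma(1-\lambda p)I$. By induction the weights remain equal and all later iterates are multiples of $I$.

By \eqref{eq:basic} with $l_f=0$, the quantity $F(X^k;\bm\epsilon^k)+\frac\beta2\|\Delta^k\|^2$ is nonincreasing. As $\lambda\to0$, its value at $k=2$ tends to $\frac n2((1-\gamma)^2+\frac\gamma2)<\frac n2=F(0)$. For small $\lambda$, every cluster point is therefore a nonzero multiple of $I$. By Proposition~\ref{prop:id} the identified rank is $n$ and these points are critical. By (i) they are strict saddles.
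\end{proof}

\subsection{An Attracting Saddle with a Repeated Singular Value}
In the next example the rank never changes. The failure comes from the sorted weights alone.

\begin{proposition}\label{prop:ex2}
Let $m=n=2$, $p=\frac12$, $\lambda=\frac43$, $\beta=\frac12$, $\alpha_k=0$ and $\mu\in(0,1)$. There is a strongly convex $C^2$ loss with $L_f<\beta$ such that $I$ is a strict saddle of $F$ and the following holds. For all small $\epsilon_1^0=\epsilon_2^0$, EIRNRI converges to $I$ from a nonempty open set of initial points, and all these iterates have rank two.
\end{proposition}
\begin{proof}
Identify $\R^2$ with $\mathbb C$, and write a real $2\times2$ matrix as $X\xi=z\xi+e\bar\xi$ with $z=1+t+\mathrm ib$ and $e\in\mathbb C$. Then $\|X\|^2=2(|z|^2+|e|^2)$, and near $I$ the singular values are $|z|\pm|e|$. Changing the singular values while keeping their order and the singular vectors preserves the arguments of $z$ and $e$.

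The number $\rho\in(\max\{\mu,\frac9{10}\},1)$ will be fixed below. Choose $\nu\in\R$ with $\rho^{-\mathrm i\nu}=-\mathrm i$. Let $\psi(t)=t^{3+\mathrm i\nu}$ for $t>0$ and $\psi(t)=0$ otherwise, so that $\psi\in C^2$. Define
\[
f(X)=-\tfrac43t+\big(\tfrac43-\rho\big)t^2+\tfrac14\big(b^2+|e|^2\big)-2\varphi(X)\operatorname{Re}\big(\bar e\,\psi(t)\big),
\]
where $\varphi$ is a smooth cutoff that equals $1$ near $I$. The Hessian of the quadratic part has the eigenvalues $\frac43-\rho<\frac12$ and $\frac14$. The Hessian of the last term tends uniformly to zero as the cutoff is rescaled to a smaller ball. So we can make $f$ strongly convex with $L_f<\frac12$. The point $I$ is critical because $\nabla f(I)=-\frac23I$. It is a strict saddle because $F=F(I)-\frac1{12}|e|^2+O(|e|^4)$ when $z=1$.

Near $I$, the matrix $Z=X-\nabla f(X)$ has the coordinates
\[
\tilde z=\tfrac53+\big(\rho-\tfrac13\big)t+\tfrac34\mathrm ib+\operatorname{Re}\big(\bar e\,\psi'(t)\big),\qquad\tilde e=\tfrac34e+\psi(t).
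\]
The thresholds in \eqref{eq:step} are $\omega_{1,2}=\frac23(|z|\pm|e|+\epsilon)^{-1/2}$. If $\tilde e\ne0$, one iteration gives
\[
z^+=\Big(|\tilde z|-\frac{\omega_1+\omega_2}2\Big)\frac{\tilde z}{|\tilde z|},\qquad e^+=\Big(|\tilde e|+\frac{\omega_2-\omega_1}2\Big)\frac{\tilde e}{|\tilde e|},\qquad\epsilon^+=\mu\epsilon .
\]
For $t>0$ put $u=e/\psi(t)$. Suppose that $|b|<t$, that $\epsilon<\delta t$ with $\delta\le1$, and that $u$ lies in a small fixed neighborhood of $u^*=(\frac23\mathrm i-\frac34)^{-1}$. Expanding these formulas gives
\begin{equation}\label{eq:ex}
t^+=\Big(\rho+\frac\epsilon{3t}+O(t)\Big)t,\qquad b^+=\Big(\frac9{20}+O(t)\Big)b,\qquad u^+=\rho^{-3}\Theta(u)+O(t+\delta),
\end{equation}
where
\[
\Theta(u)=-\mathrm i\Big(1+\frac34u\Big)\Big(1+\frac{|u|}{3\,|1+\frac34u|}\Big).
\]
Since $1+\frac34u^*=\frac23\mathrm iu^*$, we have $\Theta(u^*)=u^*$. In the coordinates $u=u^*(1+x+\mathrm iy)$, the derivative of $\Theta$ at $u^*$ is
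\[
(x,y)\mapsto\big(\tfrac13x+\tfrac34y,\ -\tfrac98x\big).
\]
Its eigenvalues are complex conjugates of modulus $\sqrt{27/32}<1$. By the implicit function theorem, we can fix $\rho$ so close to $1$ that $\rho^{-3}\Theta$ has a linearly stable fixed point near $u^*$. In a suitable norm, this map is a contraction on a small open ball $\mathcal B$ centered at that fixed point.

Now choose $\delta$ small, and then $t_0$ small. By \eqref{eq:ex}, the region
\[
0<t<t_0,\qquad|b|<t,\qquad0<\epsilon<\delta t,\qquad u\in\mathcal B
\]
is mapped into itself, with $\mu t\le t^+\le\frac{1+\rho}2t$. Every orbit in it converges to $I$. For each $\epsilon^0<\delta t_0$, the corresponding initial matrices form a nonempty open set.
\end{proof}

\section{Conclusion}
We have shown that an arbitrarily small randomization of the extrapolation step upgrades the guarantee for iteratively reweighted nuclear norm minimization from first-order to second-order criticality. The guarantee covers all cluster points and needs no assumption beyond those of \cite{WWY}. The method keeps its cost per iteration, its finite rank identification and its linear and sublinear KL rates. The two examples show that a random initial point cannot achieve the same.

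The result is asymptotic. The proof is by compactness and gives no bound on the time spent near a saddle. It also does not exclude saddles whose Hessian on the fixed-rank manifold is positive semidefinite. A bound on the escape time that remains valid at repeated singular values is the natural next question.

\end{document}
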